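\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tL}{\widetilde{\Lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\jump}{jump}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Pointwise Bounds on the Artefacts Caused by Regularization Parameter-Maps in Total Variation Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
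\maketitle

\begin{abstract}
We study how strongly artefacts in a regularization parameter-map can affect a total variation (TV) reconstruction, a question raised by Kofler et al.\ for maps produced by neural networks. We consider denoising on a periodic domain of dimension $d\ge2$, with direction-dependent maps that are bounded above and away from zero. This includes isotropic TV, and anisotropic TV with separate spatial and temporal maps. For Lipschitz data and a $C^{1,1}$ reference map, we prove that any measurable perturbation of the map of small amplitude $\eps$ changes the reconstruction by at most $C\sqrt{\eps\log(1/\eps)}$ in the maximum norm. For anisotropic TV this rate is optimal, including the logarithm. For arbitrary bounded data, we prove that the highest discontinuity of the reconstruction exceeds that of the data by at most a constant times the small-scale Zygmund seminorm of the map. In particular, maps whose second differences at scale $r$ are $o(r)$ turn continuous data into continuous reconstructions, and $o(r)$ cannot be replaced by $O(r)$. As applications we obtain a mesh-independent pixelwise bound for the discrete anisotropic model with Gaussian noise, and an extension to smoothing forward operators in the presence of an additional quadratic penalty.
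\end{abstract}

\section{Introduction}

An image is commonly recovered from data $\mathbf z=\mathbf A\mathbf x_{\mathrm{true}}+\mathbf e$ by balancing a data-discrepancy term against the total variation (TV) \cite{ROF}. If the strength of the regularization may vary between pixels and between directions, the problem reads
\begin{equation}\label{eq:discrete}
\min_{\mathbf x}\ \frac12\|\mathbf A\mathbf x-\mathbf z\|_2^2+\|\boldsymbol\Lambda\nabla\mathbf x\|_1 .
\end{equation}
Kofler et al.\ \cite{Kofler} let a convolutional neural network (CNN) predict the parameter-map $\boldsymbol\Lambda$ from the data. For image sequences, their network predicts one map for the spatial directions and another for time. A central argument for this design is its safety: the CNN only chooses weights, so its mistakes should do limited harm. In their conclusion, they ask for a theory of the extent to which artefacts in the map carry over to the reconstruction.

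Two kinds of results have supported the safety argument so far. The first is that $\boldsymbol\Lambda\mapsto\mathbf x$ is Lipschitz continuous in $\ell_2$ when $\mathbf A$ is injective \cite{Kofler}. The constant grows under mesh refinement, and a mean-square bound cannot exclude a small spot of high contrast. The second is that regular weights create no new jumps in denoising \cite{CCN07,Jalalzai,HPR}. These results concern smooth anisotropies or one dimension, so they do not cover the $\ell_1$-anisotropy in \eqref{eq:discrete}. They also need derivatives of the map, which an artefact need not have.

In this work we answer the question for denoising on the torus of dimension $d\ge2$, for maps that are bounded above and away from zero. Let $S(f,\Lambda)$ denote the reconstruction from the data $f$ with the map $\Lambda$.
\begin{itemize}
\item \emph{Size of the artefacts} (Theorems \ref{thm:stability} and \ref{thm:lower}). Let $f$ be Lipschitz and let $\Lambda$ be of class $C^{1,1}$. For small $\eps$, every measurable map $\tL$ with $\|\tL-\Lambda\|_\infty\le\eps$ satisfies
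\begin{equation}\label{eq:intro1}
\|S(f,\tL)-S(f,\Lambda)\|_\infty\le C\sqrt{\eps\log(1/\eps)} .
\end{equation}
For anisotropic TV this rate is attained, with $\Lambda\equiv1$ and one fixed $f$.
\item \emph{Creation of edges} (Theorem \ref{thm:edges} and Corollary \ref{cor:edges}). Let $\jump(v)$ be the height of the largest discontinuity of $v$. For every bounded $f$,
\begin{equation}\label{eq:intro2}
\jump\big(S(f,\Lambda)\big)\le\jump(f)+C\limsup_{r\to0}\ \sup_{|z|\le r}\frac{\|\Lambda(\cdot+z)-2\Lambda+\Lambda(\cdot-z)\|_\infty}{r}.
\end{equation}
This is optimal up to the value of $C$. If $f$ is continuous and the last term vanishes, then the reconstruction is continuous, and it is stable in the maximum norm under arbitrary small perturbations of the map.
\end{itemize}
The last term in \eqref{eq:intro2} vanishes for all $C^1$ maps, and also for some maps that are differentiable almost nowhere \cite{Zygmund}. Both upper bounds hold for isotropic TV as well.

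The main obstacle is that the two usual tools are missing. A variable map destroys translation invariance, and the level sets of anisotropic TV have corners and flat faces, so their curvatures cannot be compared pointwise. For \eqref{eq:intro1} we combine a gradient estimate of Bernstein type with De Giorgi's truncation method, both classical in elliptic theory \cite{GT,Giusti}. For \eqref{eq:intro2} we double the variables, following Kruzhkov \cite{Kruzhkov}, and measure the set of nearby pairs of points whose values differ substantially. The key step is Proposition \ref{prop:pairs}. It shows that first differences of the map are almost entirely absorbed by the dissipation of the doubled equation, so that only second differences matter.

Section \ref{sec:model} introduces the model and reviews related work. Section \ref{sec:tools} collects basic properties of the solution map. Sections \ref{sec:stability} and \ref{sec:edges} prove \eqref{eq:intro1} and \eqref{eq:intro2}. Section \ref{sec:applications} treats pixel grids, noise and forward operators, and Section \ref{sec:conclusion} discusses limitations.

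\section{Variational Regularization Models with Directional Parameter-Maps}\label{sec:model}

\subsection{Weighted Total Variation}

Let $\Omega=\R^d/\Z^d$ with $d\ge2$. One of the coordinates may be time. Images are real-valued and are identified with periodic functions on $\R^d$. We fix $\lambda\in(0,1)$ and a finite Borel measure $\mu$ on the unit sphere $\mathbb S^{d-1}$ such that, for some $c_\mu>0$,
\begin{equation}\label{eq:mu}
\int|\theta\cdot p|\,d\mu(\theta)\ge c_\mu|p|\qquad\text{for all }p\in\R^d .
\end{equation}
A \emph{parameter-map} is a Borel function $(x,\theta)\mapsto\Lambda^\theta(x)$ from $\Omega\times\mathbb S^{d-1}$ to $[\lambda,1/\lambda]$. With $\partial_\theta=\theta\cdot\nabla$, put
\[
R_\Lambda(v)=\int\!\!\int_\Omega\Lambda^\theta\,|\partial_\theta v|\,dx\,d\mu(\theta),\qquad v\in H^1(\Omega).
\]
Let $\TV_\Lambda$ be the lower semicontinuous envelope of $R_\Lambda$ in $L^2(\Omega)$. It is convex, so for $f\in L^2(\Omega)$ there is a unique
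\begin{equation}\label{eq:S}
S(f,\Lambda)=\argmin_{v\in L^2(\Omega)}\ \frac12\|v-f\|_2^2+\TV_\Lambda(v).
\end{equation}
If every $\Lambda^\theta$ is continuous and $v\in BV\cap L^2$, then $\TV_\Lambda(v)=\int\!\int_\Omega\Lambda^\theta\,d|D_\theta v|\,d\mu$. Lower semicontinuity gives one inequality and mollification gives the other.

The choice $\mu=\delta_{e_1}+\dots+\delta_{e_d}$ is called \emph{anisotropic TV}. For $d=3$ and $(\Lambda^{e_1},\Lambda^{e_2},\Lambda^{e_3})=(\Lambda^{xy},\Lambda^{xy},\Lambda^t)$ it is the continuum form of the functional in \cite{Kofler}. A suitable multiple of the surface measure, with $\Lambda^\theta$ independent of $\theta$, gives isotropic TV. A measure on the equator together with an atom at $e_3$ gives $\Lambda^{xy}|\nabla_{xy}v|_2+\Lambda^t|\partial_tv|$.

\subsection{Notation for the Size of Artefacts}

Unless stated otherwise, $c,C,C_0,C_1,\dots$ are positive constants that depend only on $d$, $\mu$ and $\lambda$. For $v\in L^\infty(\Omega)$ we set
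\[
\omega(v,r)=\sup_{|z|\le r}\|v(\cdot+z)-v\|_\infty,\qquad\jump(v)=\lim_{r\to0}\omega(v,r).
\]
Thus $\jump(v)=0$ if and only if $v$ has a continuous representative. For parameter-maps, $\|\cdot\|_\infty$ is the supremum over all $(x,\theta)$, and
\[
\omega_1(\Lambda,r)=\sup_{|z|\le r}\|\Lambda(\cdot+z)-\Lambda\|_\infty,\qquad
\omega_2(\Lambda,r)=\sup_{|z|\le r}\|\Lambda(\cdot+z)-2\Lambda+\Lambda(\cdot-z)\|_\infty .
\]
The \emph{small-scale Zygmund seminorm} is $Z(\Lambda)=\limsup_{r\to0}\omega_2(\Lambda,r)/r$. Iterating the elementary inequality $2\omega_1(\Lambda,r)\le\omega_1(\Lambda,2r)+\omega_2(\Lambda,r)$ gives the classical implication \cite{Zygmund}
\begin{equation}\label{eq:loglip}
Z(\Lambda)<\infty\quad\Longrightarrow\quad\omega_1(\Lambda,r)=O\big(r\log(1/r)\big)\quad\text{as }r\to0 .
\end{equation}

\subsection{Related Literature on Discontinuities and Stability}

For a scalar parameter and isotropic TV, Caselles, Chambolle and Novaga proved that denoising creates no new jumps \cite{CCN07}, and that it preserves continuity in low dimensions \cite{CCN11}. Mercier \cite{Mercier} obtained continuity in all dimensions and, on convex domains, for all translation-invariant anisotropies. \L asica, Moll and Mucha \cite{LMM} studied anisotropic TV with a scalar parameter in the plane. There, continuity is preserved on rectangles, but discontinuous data can produce jumps at new locations. This is why \eqref{eq:intro2} controls the height of discontinuities and not their position.

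The closest work on variable weights is that of Jalalzai \cite{Jalalzai}, for smooth elliptic integrands and weighted isotropic TV, and that of Hinterm\"uller, Papafitsoros and Rautenberg \cite{HPR}, who give a detailed one-dimensional analysis. Both show that a kink in a Lipschitz weight can create a jump. Chambolle and \L asica \cite{CL}, building on Valkonen \cite{Valkonen}, prove jump inclusion for regularizers that are differentiable along inner variations. Anisotropic TV does not have this property in general. Moreover, jump inclusion holds up to $\mathcal H^{d-1}$-null sets and does not by itself give continuity.

Stability with respect to the map, in Euclidean norms and fixed dimension, is treated in \cite{Kofler} and, for data-dependent ridge regularizers, in \cite{NA}. We know of no earlier maximum-norm estimate for rough perturbations of the map in the continuum model with $d\ge2$.

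\section{Basic Properties of the Solution Map}\label{sec:tools}

The facts in this section are standard. We include short proofs because the maps are only measurable. For $\delta>0$, let $u_\delta=S_\delta(f,\Lambda)$ be the minimizer over $H^1(\Omega)$ of
\[
\frac12\|v-f\|_2^2+R_\Lambda(v)+\frac\delta2\|\nabla v\|_2^2 .
\]

\begin{proposition}\label{prop:basic}
Let $f,\tilde f\in L^2(\Omega)$ and let $\Lambda,\tL$ be parameter-maps.
\begin{enumerate}
\item[(i)] There is a Borel function $s_\theta(x)\in[-1,1]$ with $s_\theta\,\partial_\theta u_\delta=|\partial_\theta u_\delta|$ a.e.\ such that, for all $\varphi\in H^1(\Omega)$,
\begin{equation}\label{eq:EL}
\int_\Omega(u_\delta-f)\varphi+\int\!\!\int_\Omega\Lambda^\theta s_\theta\,\partial_\theta\varphi\,dx\,d\mu+\delta\int_\Omega\nabla u_\delta\cdot\nabla\varphi=0 .
\end{equation}
\item[(ii)] $\|\nabla u_\delta\|_1\le C\|f\|_2^2$, and $u_\delta\to S(f,\Lambda)$ in $L^2(\Omega)$ as $\delta\to0$.
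\item[(iii)] If $f\le\tilde f+a$ with $a\in\R$, then $S_\delta(f,\Lambda)\le S_\delta(\tilde f,\Lambda)+a$, and likewise for $S$. In particular $\|u_\delta\|_\infty\le\|f\|_\infty$, and $S(\cdot,\Lambda)$ is nonexpansive in $L^\infty$.
\item[(iv)] $\|S(f,\tL)-S(f,\Lambda)\|_2^2\le\lambda^{-1}\|\tL-\Lambda\|_\infty\|f\|_2^2$.
\item[(v)] For anisotropic TV, suppose that $u\in L^2(\Omega)$ and a vector field $q$ satisfy $|q_i|\le\Lambda^{e_i}$, $\dv q=u-f$ and $\TV_\Lambda(u)\le-\int u\dv q$. Then $u=S(f,\Lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) $R_\Lambda$ is an $L^1$-norm composed with a bounded linear map on $H^1$. Apply the sum and chain rules for subdifferentials.

(ii) Comparison with $v=0$ and \eqref{eq:mu} give the bound. Comparison with any fixed $v\in H^1$ shows that $(u_\delta)$ is a minimizing family for the strongly convex problem \eqref{eq:S}.

(iii) Test the difference of the two equations \eqref{eq:EL} with $\varphi=(u_\delta-\tilde u_\delta-a)_+$. Since $(s_\theta-\tilde s_\theta)\,\partial_\theta(u_\delta-\tilde u_\delta)\ge0$, we get $\int\varphi^2\le0$.

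(iv) Let $u,\tilde u$ be the two minimizers and $\eps=\|\tL-\Lambda\|_\infty$. By strong convexity,
\[
\|\tilde u-u\|_2^2\le(\TV_{\tL}-\TV_\Lambda)(u)+(\TV_\Lambda-\TV_{\tL})(\tilde u)\le\frac\eps\lambda\big(\TV_\Lambda(u)+\TV_{\tL}(\tilde u)\big)\le\frac\eps\lambda\|f\|_2^2 .
\]

(v) We have $-\int v\dv q\le R_\Lambda(v)$ on $H^1$, and hence $-\int v\dv q\le\TV_\Lambda(v)$ on $L^2$. Therefore $f-u=-\dv q\in\partial\TV_\Lambda(u)$.
\end{proof}

\begin{remark}\label{rem:lines}
Let $\Lambda$ be continuous, $u\in BV\cap L^\infty$ and $\partial_iq_i\in L^\infty$ for each $i$. Integration by parts along lines shows that the last condition in (v) holds if $q_i\,D_iu=\Lambda^{e_i}|D_iu|$ on almost every line parallel to $e_i$.
\end{remark}

\begin{proposition}\label{prop:density}
Let $f\in L^\infty(\Omega)$ and $u=S(f,\Lambda)$.
\begin{enumerate}
\item[(i)] If $h:\R\to[0,1]$ is monotone and Lipschitz and $\psi\ge0$ is Lipschitz, then
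\[
\int_\Omega\psi\,|\nabla h(u_\delta)|\le C\int_\Omega h(u_\delta)\big(|\nabla\psi|+\|f\|_\infty\psi\big)+C\delta\|f\|_2^2\|\nabla\psi\|_\infty .
\]
\item[(ii)] Let $E=\{u>t\}$ or $E=\{u<t\}$, and suppose that $|E\cap B_r(x)|>0$ for all $r>0$. Then $|E\cap B_r(x)|\ge cr^d$ for all $r\le r_f:=c/(1+\|f\|_\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Test \eqref{eq:EL} with $\pm h(u_\delta)\psi$, taking the sign $+$ if $h$ is nondecreasing. Then $\pm s_\theta\,\partial_\theta h(u_\delta)=|\partial_\theta h(u_\delta)|$ and $\pm\nabla u_\delta\cdot\nabla h(u_\delta)\ge0$. The claim follows from \eqref{eq:mu} and Proposition \ref{prop:basic}(ii),(iii).

(ii) Take $\psi$ supported in $B_{1/4}(x)$. Apply the Sobolev inequality to $h(u_\delta)\psi$ and use (i). Let $\delta\to0$, then let $h(u)\to1_E$, and finally let $\psi\to1_{B_r(x)}$ through radial cut-offs. The Lipschitz function $V(r)=|E\cap B_r(x)|$ then satisfies $V^{1-1/d}\le C(V'+\|f\|_\infty V)$ a.e. Since $V^{1/d}\le Cr$, the last term can be absorbed for $r\le r_f$. As $V>0$, we get $(V^{1/d})'\ge c$.
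\end{proof}

\section{Pointwise Stability Analysis}\label{sec:stability}

In this section we compare a regular reference problem with an arbitrary perturbation of it.

\begin{assumption}\label{ass}
For some $L\ge1$ the following hold:
\begin{enumerate}
\item[(i)] $\|f\|_\infty\le1/\lambda$ and $\Lip(f)\le L$.
\item[(ii)] For every $\theta$, the function $\Lambda^\theta$ is of class $C^{1,1}$ and $\Lip(\nabla\Lambda^\theta)\le L$.
\end{enumerate}
\end{assumption}

We begin with a gradient bound. Differentiating the equation produces a term that blows up as the smoothing of the absolute value is removed. It can be absorbed if the gradient is measured with the same smoothed anisotropy that defines the energy.

\begin{proposition}\label{prop:lip}
Under Assumption \ref{ass}, $\Lip(S_\delta(f,\Lambda))\le CL$ for all $\delta>0$. Hence $\Lip(S(f,\Lambda))\le CL$.
\end{proposition}

\begin{proof}
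Mollify $f$ and $\Lambda$ in $x$, which preserves the assumption. Replace the absolute value in $R_\Lambda$ by $\phi(t)=\sqrt{\eta^2+t^2}$ with $0<\eta\le1$. For fixed $\delta$ the resulting functionals are uniformly strongly convex on $H^1$. They converge uniformly on bounded sets as the smoothing is removed, so their minimizers converge too. It therefore suffices to bound the minimizer $u$ of the smoothed functional.

The integrand is now smooth, and its Hessian in the gradient variable lies between two positive multiples of the identity. By the De Giorgi--Nash and Schauder theorems, $u$ is smooth \cite{Giusti}. Writing directional derivatives as subscripts, we have
\begin{equation}\label{eq:smoothEL}
u-f=\int\Big[\Lambda^\theta\phi''(u_\theta)u_{\theta\theta}+\partial_\theta\Lambda^\theta\,\phi'(u_\theta)\Big]d\mu+\delta\Delta u .
\end{equation}
Let $x_0$ be a maximum point of $W=\int\phi(u_\theta)\,d\mu$. Define the constant vector $e$ and the measure $\nu$ by
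\[
e=\int\phi'(u_\theta(x_0))\,\theta\,d\mu,\qquad d\nu(\theta)=\phi''(u_\theta(x_0))\,d\mu(\theta).
\]
Then $|e|\le C$. At $x_0$, the conditions $W_\theta=0$ and $W_{\theta\theta}\le0$ read
\[
u_{e\theta}=0,\qquad u_{e\theta\theta}\le-\int u_{\theta\vartheta}^2\,d\nu(\vartheta)\qquad\text{for every }\theta\in\mathbb S^{d-1}.
\]
In particular $\Delta u_e\le0$. Differentiate \eqref{eq:smoothEL} in the direction $e$ and evaluate at $x_0$. The terms containing $u_{e\theta}$ vanish, and we are left with
\begin{equation}\label{eq:bernstein}
u_e\le CL-\lambda\iint u_{\theta\vartheta}^2\,d\nu(\theta)\,d\nu(\vartheta)+\int\partial_e\Lambda^\theta\,u_{\theta\theta}\,d\nu(\theta).
\end{equation}
Since $0\le\Lambda^\theta\le1/\lambda$, Taylor's formula gives $|\nabla\Lambda^\theta|^2\le2L/\lambda$. Put
\[
P=\int\theta\otimes\theta\,d\nu,\qquad B=\int\partial_e\Lambda^\theta\;\theta\otimes\theta\,d\nu,\qquad X=P^{1/2}\,\nabla^2u\,P^{1/2}.
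\]
The matrix $P$ is positive definite and $-C\sqrt L\,P\le B\le C\sqrt L\,P$. The double integral in \eqref{eq:bernstein} equals the squared Frobenius norm $|X|^2$. The last integral equals $\tr(P^{-1/2}BP^{-1/2}X)$, which is at most $C\sqrt L\,|X|$. By Young's inequality, $u_e(x_0)\le CL$.

Finally, $t\phi'(t)\ge\phi(t)-\eta$, so $u_e(x_0)\ge W(x_0)-C$. Hence $c_\mu|\nabla u|\le W\le CL$ everywhere.
\end{proof}

We can now prove the first main result. It also allows noise of the form $\dv g$, which acts like a perturbation of the map of amplitude $\|g\|_\infty$.

\begin{theorem}[Pointwise stability]\label{thm:stability}
There are $\eps_0\in(0,1/3)$ and $C$, depending only on $d,\mu,\lambda$, with the following property. Let Assumption \ref{ass} hold and let $0<L\eps\le\eps_0$. Let $\tL$ be any parameter-map with $\|\tL-\Lambda\|_\infty\le\eps$, and let $g$ be a vector field with $\|g\|_\infty\le\eps$ and $\dv g\in L^2(\Omega)$. Then
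\[
\|S(f+\dv g,\tL)-S(f,\Lambda)\|_\infty\le C\sqrt{L\eps\log(1/\eps)} .
\]
\end{theorem}

\begin{proof}
Let $\delta\le1/L$, $u=S_\delta(f,\Lambda)$, $\tilde u=S_\delta(f+\dv g,\tL)$ and $v=\tilde u-u$. It suffices to bound $v$ from above uniformly in $\delta$, since the lower bound follows by changing the signs of $f$ and $g$. For $t\ge0$ put
\[
w=(v-t)_+,\qquad U_t=\{v>t\},\qquad m(t)=\int_\Omega w .
\]
The function $m$ is Lipschitz, with $m'(t)=-|U_t|$ a.e.

\emph{Step 1: two energy inequalities.} Test the difference of the equations \eqref{eq:EL} with $w$. We obtain
\[
\int vw+\delta\int|\nabla w|^2+\iint\Lambda^\theta(\tilde s_\theta-s_\theta)\,\partial_\theta w=-\iint(\tL^\theta-\Lambda^\theta)\,\tilde s_\theta\,\partial_\theta w-\int g\cdot\nabla w .
\]
The second and third terms on the left are nonnegative. As $|\Omega|=1$, this gives
\begin{equation}\label{eq:e1}
m^2+tm\le\int vw\le C\eps\int|\nabla w| .
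\end{equation}
Next test the equation for $\tilde u$ alone with $w$. On $U_t$, Proposition \ref{prop:lip} gives
\[
\tilde s_\theta\,\partial_\theta w\ge|\partial_\theta w|-CL,\qquad\delta\nabla\tilde u\cdot\nabla w\ge-\tfrac\delta4|\nabla u|^2\ge-CL,\qquad f-\tilde u\le f-u\le2/\lambda .
\]
Therefore $(\lambda c_\mu-\eps)\int|\nabla w|\le C(L|U_t|+m)$. For small $\eps_0$ we conclude that
\begin{equation}\label{eq:e2}
\int|\nabla w|\le C\big(L|U_t|+m\big).
\end{equation}

\emph{Step 2: a Gaussian tail.} By \eqref{eq:e1} and \eqref{eq:e2}, $m^2+tm\le C_1\eps(L|U_t|+m)$. Hence
\[
m^2+\tfrac12tm\le C_1L\eps\,|U_t|\qquad\text{for }t\ge t_0:=2C_1\eps .
\]
If $C_1\eps_0\le1$, this yields $m(t_0)\le1$ and $m'\le-tm/(2C_1L\eps)$. Integrating,
\[
m(t)\le\exp\Big(-\frac{t^2-t_0^2}{4C_1L\eps}\Big).
\]
Thus $m(t_1)\le\eps^{d+1}$ for some $t_1\le C\sqrt{L\eps\log(1/\eps)}$. By Markov's inequality, $|U_t|\le\eps^d$ for $t\ge t_2:=t_1+\eps$.

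\emph{Step 3: the tail ends.} For $t\ge t_2$, the H\"older and Sobolev inequalities and \eqref{eq:e2} give
\[
m\le C|U_t|^{1/d}\Big(\int|\nabla w|+m\Big)\le CL|U_t|^{1+1/d}+C\eps m .
\]
For small $\eps_0$ the last term can be absorbed. So $(m^{1/(d+1)})'\le-c/L$ as long as $m>0$. Since $m(t_2)^{1/(d+1)}\le\eps$, we have $m(t_2+CL\eps)=0$. This means $v\le t_2+CL\eps$ a.e., and $L\eps\le\sqrt{L\eps}$ completes the proof.
\end{proof}

\begin{remark}
The theorem also gives information on data with edges. Let $f_-\le f\le f_+$, where only $f_\pm$ satisfy Assumption \ref{ass}(i), and let $\Lambda,\tL,\eps$ be as above. By Proposition \ref{prop:basic}(iii),
\[
S(f_-,\Lambda)-C\sqrt{L\eps\log(1/\eps)}\le S(f,\tL)\le S(f_+,\Lambda)+C\sqrt{L\eps\log(1/\eps)} .
\]
\end{remark}

The logarithm cannot be removed. The reason is that a shallow groove in the map, following an exponential curve, can cut off the corner of a level set.

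\begin{theorem}[Optimality of the rate]\label{thm:lower}
Consider anisotropic TV in dimension $d\ge2$. There is a Lipschitz function $f$ such that, for every sufficiently small $\eps$, some Lipschitz map $\tL$ with values in $[1-\eps,1]$, equal in all directions, satisfies
\[
\|S(f,\tL)-S(f,1)\|_\infty\ge\tfrac14\sqrt{\eps\log(1/\eps)} .
\]
\end{theorem}

\begin{proof}
We take $d=2$, with coordinates $(x,y)$. For $d>2$, extend everything constantly and set $q_i=0$ for $i\ge3$.

\emph{Step 1: the reference solution.} Let $F$ be the continuous periodic function that equals $y$ on $[-\frac18,\frac18]$, equals $\frac12-y$ on $[\frac38,\frac58]$, and is constant on each of the two remaining intervals. Let $G$ be smooth and periodic with $|G|\le1$, such that $G=1$ on the first interval and $G=-1$ on the second. Put
\[
u_0(x,y)=\min(F(x),0)+F(y),\qquad q_0=(G(x),G(y)),\qquad f=u_0-\dv q_0 .
\]
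By Proposition \ref{prop:basic}(v), $u_0=S(f,1)$. On $Q=[-\frac18,\frac18]^2$ we have $q_0=(1,1)$ and $u_0=y+\min(x,0)$. All modifications below are supported in the interior of $Q$.

\emph{Step 2: the artefact.} Define
\[
M=\sqrt{\tfrac1{12}\,\eps\log(1/\eps)},\qquad\tau=\frac{\eps}{3M},\qquad\ell(y)=\tfrac1{20}e^{-y/\tau}.
\]
For small $\eps$ we have $M\le\ell(M)=\eps^{1/4}/20\le\frac1{20}$. Let
\[
U=\{0<y<M,\ -y<x<2\ell(y)\},\qquad u=u_0-u_01_U .
\]
Then $u_0>0$ on $U$ and $\|u-u_0\|_\infty=M$. Since $\ell$ is decreasing, the set $U\cup\{u_0\le0\}$ is closed, within $Q$, under decreasing either coordinate. We have $u=\min(u_0,0)$ on this set and $u=u_0>0$ outside it. So $u$ is nondecreasing in both variables on $Q$.

\emph{Step 3: the map.} For $0<y<M$ let
\[
a(y)=\frac1{\ell(y)}\int_{-y}^{2\ell(y)}u_0(x,y)\,dx=2y+\frac{y^2}{2\ell(y)}\le3M .
\]
Set $k(x,y)=a(y)$ if $0<y<M$ and $\ell(y)<x<2\ell(y)$, and $k=0$ otherwise. On $Q$ define
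\[
p(x,y)=\int_{-1/8}^x(u_01_U-k)(x',y)\,dx',\qquad b(x,y)=\int_0^yk(x,y')\,dy' .
\]
On each horizontal section of $U$, the function $p$ increases up to $x=\ell(y)$ and then decreases linearly to $0$ at $x=2\ell(y)$. Hence $0\le p\le M$, and $p=0$ outside $U$.

For fixed $x>0$, the set $\{y:\ell(y)<x<2\ell(y)\}$ is an interval of length $\tau\log2$, and its endpoints move with speed $\tau/x$ as $x$ varies. Also $b=0$ for $x\le M$ and for $x\ge\frac1{10}$. It follows that
\[
0\le b\le3M\tau=\eps,\qquad|\partial_xb|\le6\tau=2\eps/M .
\]
Let $\chi(y)$ equal $1$ for $y\le\frac1{20}$, equal $0$ for $y\ge\frac1{10}$, and be affine in between. Extend $p$ and $\chi b$ by zero outside $Q$, and put
\[
\tL=1-\chi b,\qquad q=q_0-(\chi b+p,\ \chi b).
\]

\emph{Step 4: verification.} Since $\chi k=k$,
\[
\dv q=\dv q_0-u_01_U-\rho=u-(f+\rho),\qquad\text{where }\rho=\chi\,\partial_xb+\chi'b .
\]
On $Q$ we have $q_2=\tL$ and $q_1=\tL-p\in[0,\tL]$. Moreover $q_1=\tL$ on $Q\setminus U$, and $u$ is constant on each open horizontal section of $U$. As $u$ is nondecreasing on $Q$ and nothing has changed elsewhere, Remark \ref{rem:lines} applies. Thus $u=S(f+\rho,\tL)$, and Proposition \ref{prop:basic}(iii) gives
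\[
\|S(f,\tL)-u_0\|_\infty\ge M-\|\rho\|_\infty\ge M-2\eps/M-20\eps=(1-o(1))M .
\]
The claim follows because $1/\sqrt{12}>1/4$.
\end{proof}

\section{Analysis of the Creation of Edges}\label{sec:edges}

We now drop Assumption \ref{ass}. Let $f\in L^\infty(\Omega)$, let $\Lambda$ be any parameter-map, and fix $t_1\in\R$ and $M>0$. For two points $x,y$ define
\[
h(x)=\min\big((u_\delta(x)-t_1-M)_+,1\big),\qquad k(y)=\min\big((t_1-u_\delta(y))_+,1\big),\qquad H=h(x)k(y).
\]
Thus $H>0$ only if $u_\delta(x)-u_\delta(y)>M$. Suppressing $\theta$, we write $s=s_\theta$, $\alpha=|\partial_\theta h(x)|$ and $\beta=|\partial_\theta k(y)|$. Note that $s(x)=\pm1$ where $\alpha>0$, and $s(y)=\pm1$ where $\beta>0$. Let $\partial$ be the derivative that moves both $x$ and $y$ in the direction $\theta$. Then
\begin{equation}\label{eq:dH}
\partial H=s(x)\,\alpha k-s(y)\,h\beta .
\end{equation}
We write $\iint_r$ for the integral over $x\in\Omega$ and $y\in B_r(x)$, and set
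\begin{gather*}
\Phi_\delta(r)=\iint_rH,\qquad N_\delta(r)=\int\!\!\iint_r(\alpha k+h\beta)\,d\mu,\\
D_\delta(r)=\int\!\!\iint_r\big(1-s(x)s(y)\big)(\alpha k+h\beta)\,d\mu .
\end{gather*}
Finally, let $\Phi=\lim_{\delta\to0}\Phi_\delta$ and $D=\limsup_{\delta\to0}D_\delta$. By Proposition \ref{prop:basic}(ii), $\Phi$ is given by the same formula as $\Phi_\delta$ with $S(f,\Lambda)$ in place of $u_\delta$. Both $\Phi$ and $D$ are nonnegative and nondecreasing, and
\begin{equation}\label{eq:apriori}
\Phi(1/2)\le1,\qquad D(1/2)\le C\|f\|_2^2 .
\end{equation}

\begin{proposition}\label{prop:pairs}
Let $0<r\le T\le1/10$ and $r\le r_f$, and write $\omega_j=\omega_j(\Lambda,r)$. Then
\begin{equation}\label{eq:pairs}
\big(M-\omega(f,r)\big)\Phi(r)+\lambda D(r)\le C_0\Big(\frac{\omega_2}r+\frac{\omega_1}T\Big)\Phi(2r)+8\,\omega_1\,D(5T).
\end{equation}
\end{proposition}

\begin{proof}
The terms $O(\delta)$ below refer to $\delta\to0$ with everything else fixed.

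\emph{Step 1: the doubled equation.} Test \eqref{eq:EL} with $h\,(1_{B_r}*k)$ and with $k\,(1_{B_r}*h)$, and subtract. This gives
\begin{multline*}
\iint_r\big(u_\delta(x)-u_\delta(y)-f(x)+f(y)\big)H+\int\!\!\iint_r\big(\Lambda^\theta(x)s(x)-\Lambda^\theta(y)s(y)\big)\,\partial H\,d\mu\\
+\delta\iint_r\big(\nabla u_\delta(x)-\nabla u_\delta(y)\big)\cdot\big(k\nabla h(x)+h\nabla k(y)\big)=0 .
\end{multline*}
In the last integral, the two products of gradients at the same point are nonnegative. Each of the two mixed products has integral at most $\|\nabla u_\delta\|_1^2$ in absolute value. So the last term is bounded below by $-O(\delta)$.

Put $b=\Lambda^\theta(x)-\Lambda^\theta(y)$. By \eqref{eq:dH}, the second integrand equals
\[
\big(1-s(x)s(y)\big)\big(\Lambda^\theta(y)\,\alpha k+\Lambda^\theta(x)\,h\beta\big)+b\,(\alpha k-h\beta).
\]
Consequently,
\begin{equation}\label{eq:doubled}
\big(M-\omega(f,r)\big)\Phi_\delta(r)+\lambda D_\delta(r)\le|I|+O(\delta),\qquad I:=\int\!\!\iint_rb\,(\alpha k-h\beta)\,d\mu .
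\end{equation}
If $s$ were identically $1$ or identically $-1$, then $\alpha k-h\beta$ would equal $\pm\partial H$, and we could move the derivative onto $b$. The next two steps show that the failure of this is controlled by $D_\delta$.

\emph{Step 2: localization to two parallel lines.} Fix $\theta$, a point $x_0\in\Omega$ and $z\in\theta^\perp$ with $|z|<r$. Put
\[
x=x_0+\xi\theta,\qquad y=x_0+z+\zeta\theta,\qquad\langle F\rangle=\iint_{\{|x-y|<r\}}F\,d\xi\,d\zeta .
\]
For almost every choice of $(\theta,x_0,z)$, the function $u_\delta$ is locally absolutely continuous on both lines and \eqref{eq:dH} holds a.e.\ on them. The derivative $\partial=\partial_\xi+\partial_\zeta$ is tangent to the strip $\{|x-y|<r\}$. Hence integration by parts against a compactly supported function of $\xi$ produces no boundary terms. By translation invariance, periodic functions $F(x,y)$ and integrable functions $\chi(\xi)$ satisfy
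\begin{equation}\label{eq:average}
\int\!\!\int\langle\chi F\rangle\,dx_0\,dz=\Big(\int\chi\,d\xi\Big)\iint_rF .
\end{equation}
From now on $\chi(\xi)=T^{-1}(1-|\xi|/T)_+$, so that $\int\chi=1$ and $\int|\chi'|=2/T$. Define
\[
\mathcal E=\langle|\chi'|H\rangle,\qquad\mathcal D=\frac1T\int_{-2T}^{2T}\!\int_{-2T}^{2T}\big(1-s(x)s(y)\big)(\alpha k+h\beta)\,d\xi\,d\zeta .
\]
Since $|x-y|<5T$ on this square,
\begin{equation}\label{eq:ED}
\int\!\!\int\mathcal E\,dx_0\,dz=\frac2T\Phi_\delta(r),\qquad\int\!\!\int\!\!\int\mathcal D\,dx_0\,dz\,d\mu\le4D_\delta(5T).
\end{equation}

\emph{Step 3: one orientation is rare.} Let $\alpha^\pm=\alpha1_{\{s(x)=\pm1\}}$ and $\beta^\pm=\beta1_{\{s(y)=\pm1\}}$, and put
\[
A^\pm=\langle\chi\alpha^\pm k\rangle,\qquad B^\pm=\langle\chi h\beta^\pm\rangle .
\]
In this step, single integrals are taken over $(-2T,2T)$. For each $\zeta$,
\[
\int\big(1-s(x)s(y)\big)\alpha\,d\xi=(1-s(y))\int\alpha^++(1+s(y))\int\alpha^-\ge2\min_\pm\int\alpha^\pm .
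\]
Because $r\le T$, we also have $A^\pm\le T^{-1}\int\alpha^\pm\int k$. The same argument applies to $B^\pm$. Hence
\begin{equation}\label{eq:min}
\min(A^+,A^-)+\min(B^+,B^-)\le\mathcal D/2 .
\end{equation}
On the other hand, \eqref{eq:dH} and an integration by parts give
\begin{equation}\label{eq:balance}
\big|(A^++B^-)-(A^-+B^+)\big|=|\langle\chi\,\partial H\rangle|\le\mathcal E .
\end{equation}
We claim that there is a sign $\sigma$ with
\begin{equation}\label{eq:rare}
A^\sigma+B^\sigma\le\mathcal D+\mathcal E .
\end{equation}
This is clear if both minima in \eqref{eq:min} are attained at the same sign. Otherwise, one of the two brackets in \eqref{eq:balance} is at most $\mathcal D/2$. Then even the sum of all four numbers is at most $\mathcal D+\mathcal E$.

For either sign, $\alpha k-h\beta=-\sigma\,\partial H+2(\alpha^\sigma k-h\beta^\sigma)$. Since $|b|\le\omega_1$ on the strip, \eqref{eq:rare} gives
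\begin{equation}\label{eq:local1}
|\langle\chi b\,(\alpha k-h\beta)\rangle|\le|\langle\chi b\,\partial H\rangle|+2\omega_1(\mathcal D+\mathcal E).
\end{equation}

\emph{Step 4: second differences.} Let $0\le t\le r$ and $|x-y|<r$. Then
\[
b(x+t\theta,y+t\theta)-b(x,y)=\big[\Lambda^\theta(x+t\theta)+\Lambda^\theta(y)\big]-\big[\Lambda^\theta(x)+\Lambda^\theta(y+t\theta)\big].
\]
The two pairs of points have the same midpoint and lie within distance $r$ of it. So this difference is at most $2\omega_2$ in absolute value. The average $b_0(x,y)=r^{-1}\int_0^rb(x+t\theta,y+t\theta)\,dt$ therefore satisfies
\[
|b-b_0|\le2\omega_2,\qquad|\partial b_0|\le2\omega_2/r,\qquad|b_0|\le\omega_1 .
\]
Split $b=(b-b_0)+b_0$ and integrate by parts in the second term. We obtain
\begin{equation}\label{eq:local2}
|\langle\chi b\,\partial H\rangle|\le2\omega_2\langle\chi(\alpha k+h\beta)\rangle+\frac{2\omega_2}r\langle\chi H\rangle+\omega_1\mathcal E .
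\end{equation}
Insert \eqref{eq:local2} into \eqref{eq:local1} and integrate over $x_0$, $z$ and $\theta$. By \eqref{eq:average} and \eqref{eq:ED},
\begin{equation}\label{eq:I}
|I|\le2\omega_2N_\delta(r)+C\Big(\frac{\omega_2}r+\frac{\omega_1}T\Big)\Phi_\delta(r)+8\,\omega_1D_\delta(5T).
\end{equation}

\emph{Step 5: conclusion.} Let $\rho(z)=\min(1,(2-|z|/r)_+)$ on $\R^d$. Apply Proposition \ref{prop:density}(i) to $h$ with $\psi=\rho*k$, and to $k$ with $\psi=\rho*h$. Since $r\le r_f$, this gives
\[
N_\delta(r)\le\frac Cr\,\Phi_\delta(2r)+O(\delta).
\]
Combine this with \eqref{eq:doubled} and \eqref{eq:I}, and take the upper limit as $\delta\to0$.
\end{proof}

Iterating \eqref{eq:pairs} across scales gives the second main result. We prove it in a form that is uniform over all maps close to $\Lambda$.

\begin{theorem}[Height of edges]\label{thm:edges}
There is $C=C(d,\mu,\lambda)$ with the following property. Let $f\in L^\infty(\Omega)$, let $\Lambda$ be a parameter-map with $Z(\Lambda)<\infty$, and let $\eta>0$. Then there is $\eps>0$ such that every parameter-map $\tL$ with $\|\tL-\Lambda\|_\infty\le\eps$ satisfies
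\[
\omega\big(S(f,\tL),\eps\big)\le\jump(f)+C\,Z(\Lambda)+\eta .
\]
\end{theorem}

\begin{proof}
We may assume $\eta<1$, and it suffices to prove the bound with $C\eta$ in place of $\eta$. Put
\[
p=2d+1,\qquad C_2=6\cdot2^{p+1}C_0,\qquad\kappa=Z(\Lambda)+\eta,\qquad M=\jump(f)+(C_2+1)\kappa,
\]
and let $T=T(r)=r\log^2(1/r)$. By \eqref{eq:loglip}, the function $\bar\omega(r)=\omega_1(\Lambda,r)+2\kappa r$ is $O(r\log(1/r))$. So there is $r_0\le r_f$ such that, for all $r\le r_0$,
\begin{gather*}
r\le T\le\tfrac1{10},\qquad\omega(f,r)\le\jump(f)+\kappa,\qquad\omega_2(\Lambda,r)\le\kappa r,\\
\bar\omega(r)\le\kappa T,\qquad8\bar\omega(r)\le\frac\lambda2\Big(\frac r{5T}\Big)^p .
\end{gather*}

\emph{Step 1: an upper bound for $\Phi$.} Let $\|\tL-\Lambda\|_\infty\le\eps$. Form $\Phi$ and $D$ for the map $\tL$ and an arbitrary level $t_1$. For $\eps/\kappa\le r\le r_0$ we have $\omega_2(\tL,r)\le5\kappa r$ and $\omega_1(\tL,r)\le\bar\omega(r)$. Proposition \ref{prop:pairs} then gives
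\[
C_2\kappa\,\Phi(r)+\lambda D(r)\le6C_0\kappa\,\Phi(2r)+\frac\lambda2\Big(\frac r{5T}\Big)^pD(5T).
\]
For $\Psi(r)=r^{-p}\big(C_2\kappa\,\Phi(r)+\lambda D(r)\big)$ this implies
\[
\Psi(r)\le\tfrac12\Psi(2r)+\tfrac12\Psi(5T).
\]
Both $2r$ and $5T$ lie in $[2r,\frac12]$. By induction over the ranges $[2^{-j}r_0,\frac12]$, any upper bound for $\Psi$ on $[r_0,\frac12]$ extends to $[\eps/\kappa,\frac12]$. With \eqref{eq:apriori} we obtain
\begin{equation}\label{eq:upper}
\Phi(r)\le Kr^{2d+1}\qquad\text{for }\eps/\kappa\le r\le r_0,
\end{equation}
where $K$ does not depend on $\tL$, $\eps$ or $t_1$.

\emph{Step 2: a lower bound for $\Phi$.} Let $\tilde u=S(f,\tL)$ and $r\le r_0$. Suppose that $x,y$ are Lebesgue points of $\tilde u$ with
\begin{equation}\label{eq:badpair}
|x-y|\le r/2,\qquad\tilde u(x)-\tilde u(y)>M+2\eta .
\end{equation}
Choose $t_1$ such that $\tilde u(y)<t_1-\eta$ and $\tilde u(x)>t_1+M+\eta$. By Proposition \ref{prop:density}(ii), the sets
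\[
\{\tilde u>t_1+M+\eta\}\cap B_{r/4}(x)\qquad\text{and}\qquad\{\tilde u<t_1-\eta\}\cap B_{r/4}(y)
\]
each have measure at least $cr^d$. Hence $\Phi(r)\ge c_1\eta^2r^{2d}$ with $c_1=c_1(d,\mu,\lambda)>0$.

Now fix $r\le r_0$ with $Kr<c_1\eta^2$, and put $\eps=\min(\kappa,\frac12)\,r$. By \eqref{eq:upper}, no pair of Lebesgue points satisfies \eqref{eq:badpair}. Thus $\omega(\tilde u,\eps)\le M+2\eta$.
\end{proof}

\begin{corollary}[No new edges from continuous data]\label{cor:edges}
For every $f\in L^\infty(\Omega)$ and every parameter-map $\Lambda$,
\[
\jump\big(S(f,\Lambda)\big)\le\jump(f)+C\,Z(\Lambda).
\]
If $f$ is continuous and $Z(\Lambda)=0$, then $S(f,\Lambda)$ is continuous. In that case, moreover, $\|S(f,\Lambda_j)-S(f,\Lambda)\|_\infty\to0$ for any parameter-maps $\Lambda_j$ with $\|\Lambda_j-\Lambda\|_\infty\to0$.
\end{corollary}

\begin{proof}
The first two claims follow from Theorem \ref{thm:edges} with $\tL=\Lambda$. For the third, let $v_j=S(f,\Lambda_j)-S(f,\Lambda)$, and take $\eta,\eps$ as in the theorem. For large $j$ we have $\omega(v_j,\eps)\le2\eta$. Comparing $v_j$ with its averages over balls of radius $\eps$ gives $\|v_j\|_\infty\le2\eta+C\eps^{-d/2}\|v_j\|_2$. The last term tends to zero by Proposition \ref{prop:basic}(iv).
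\end{proof}

\begin{remark}
The term $Z(\Lambda)$ is optimal up to the constant, by the kink mechanism found in \cite{Jalalzai,HPR}. Here is a periodic example for anisotropic TV. For $0<\kappa\le1$ put
\begin{gather*}
\Lambda=1-\tfrac\kappa8+\tfrac\kappa2\dist(x_1,\tfrac12\Z),\qquad f=2\pi\sin2\pi x_1,\qquad u=\tfrac\kappa2\operatorname{sign}(\sin2\pi x_1),\\
q=\big(\cos2\pi x_1-\tfrac\kappa8+\tfrac\kappa2\dist(x_1,\Z)\big)e_1 .
\end{gather*}
Then $\dv q=u-f$ and $|q_1|\le\Lambda$, with $q_1=\Lambda$ at $x_1=0$ and $q_1=-\Lambda$ at $x_1=\frac12$. By Remark \ref{rem:lines}, $u=S(f,\Lambda)$. The data are smooth, yet $\jump(u)=\kappa=Z(\Lambda)$.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Image and Video Denoising on a Pixel Grid}

Consider \eqref{eq:discrete} with $\mathbf A=\mathbf I$ on the periodic grid $(\Z/n\Z)^d$, $n\ge2$, with differences scaled to the mesh size $1/n$:
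\begin{equation}\label{eq:grid}
\min_{\mathbf x}\ \frac12\sum_j(\mathbf x_j-\mathbf z_j)^2+n\sum_j\sum_{i=1}^d\boldsymbol\Lambda_{i,j}\,|\mathbf x_{j+e_i}-\mathbf x_j| .
\end{equation}
Let $\mathbf z_j=f(j/n)+\mathbf e_j$, with independent noise $\mathbf e_j\sim\mathcal N(0,\sigma^2)$.

\begin{corollary}\label{cor:grid}
Let Assumption \ref{ass} hold for anisotropic TV. There are $c,C>0$, depending only on $d,\lambda,L$, such that the following holds with probability at least $1-1/n$. For every $\eps\ge0$ with
\[
\eps_n:=\eps+\frac{1+\sigma\log n}n\le c,
\]
and all weights $\boldsymbol\Lambda_{i,j}\in[\lambda,1/\lambda]$ with $|\boldsymbol\Lambda_{i,j}-\Lambda^{e_i}(j/n)|\le\eps$, the solution of \eqref{eq:grid} satisfies
\[
\max_j\big|\mathbf x_j-S(f,\Lambda)(j/n)\big|\le C\sqrt{\eps_n\log(1/\eps_n)} .
\]
\end{corollary}

The event does not depend on the weights. They may therefore be computed from the noisy data, as they are by a CNN.

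\begin{proof}
We identify \eqref{eq:grid} with a continuum problem, as is done for scalar parameters in \cite{LMM,KSS}. Regard $\mathbf x$ and $\mathbf z$ as functions that are constant on the cells $(j+[0,1)^d)/n$. Attach a number $\mathbf a_{i,j}$ to the face between the cells $j$ and $j+e_i$. Let $(\mathcal I\mathbf a)_i$ be the function that, on each cell, depends only on $x_i$ and interpolates affinely between the two faces normal to $e_i$. On the cell $j$,
\[
\dv\mathcal I\mathbf a=n\sum_i(\mathbf a_{i,j}-\mathbf a_{i,j-e_i}).
\]
The optimality condition for \eqref{eq:grid} provides $\mathbf q$ with $\dv\mathcal I\mathbf q=\mathbf x-\mathbf z$, $|\mathbf q_{i,j}|\le\boldsymbol\Lambda_{i,j}$ and $\mathbf q_{i,j}(\mathbf x_{j+e_i}-\mathbf x_j)=\boldsymbol\Lambda_{i,j}|\mathbf x_{j+e_i}-\mathbf x_j|$. Put $\tL^{e_i}=(\mathcal I\boldsymbol\Lambda)_i$, so that $|(\mathcal I\mathbf q)_i|\le\tL^{e_i}$. This function is continuous at the relative interior points of the faces normal to $e_i$. Mollifying $\mathbf x$ therefore gives
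\[
\TV_{\tL}(\mathbf x)\le n^{1-d}\sum_{i,j}\boldsymbol\Lambda_{i,j}|\mathbf x_{j+e_i}-\mathbf x_j|=-\int\mathbf x\,\dv\mathcal I\mathbf q .
\]
By Proposition \ref{prop:basic}(v), $\mathbf x=S(\mathbf z,\tL)$. Also $\|\tL-\Lambda\|_\infty\le\eps+C/n$.

For the noise we use a Fourier computation of the kind found in \cite{HR}. Let $\bar{\mathbf e}$ be the mean of $\mathbf e$. Let $\nabla_1$ and $\Delta_1$ be the forward difference operator and the Laplacian with unit mesh size. Then $\mathbf e=\bar{\mathbf e}+\dv\mathcal I\mathbf g$ with $\mathbf g=n^{-1}\nabla_1\Delta_1^{-1}(\mathbf e-\bar{\mathbf e})$. Each $\mathbf g_{i,j}$ is a centered Gaussian with variance at most
\[
\frac{\sigma^2}{n^{d+2}}\sum_{k\in(\Z/n\Z)^d\setminus\{0\}}\Big(4\sum_l\sin^2\frac{\pi k_l}n\Big)^{-1}\le\frac{C\sigma^2\log n}{n^2}.
\]
The variance of $\bar{\mathbf e}$ is $\sigma^2n^{-d}$. By a union bound, $|\bar{\mathbf e}|+\|\mathcal I\mathbf g\|_\infty\le C\sigma(\log n)/n$ with probability at least $1-1/n$.

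On this event, $\|\mathbf z-f-\dv\mathcal I\mathbf g\|_\infty\le C\eps_n$. Proposition \ref{prop:basic}(iii) and Theorem \ref{thm:stability} give $\|\mathbf x-S(f,\Lambda)\|_\infty\le C\sqrt{\eps_n\log(1/\eps_n)}$. Since $S(f,\Lambda)$ is continuous, the bound holds at the grid points.
\end{proof}

\subsection{Smoothing Forward Operators with a Quadratic Penalty}

Let $A$ be a bounded operator from $L^2(\Omega)$ to a real Hilbert space $Y$, and assume that $A^*$ maps $Y$ boundedly into $W^{1,\infty}(\Omega)$. Examples are blurring with an $H^1$ kernel, and multi-coil MRI of a real-valued image with finitely many $k$-space samples and Lipschitz coil sensitivities. For $z\in Y$ and $\gamma>0$ put
\[
u(\Lambda)=\argmin_v\ \frac12\|Av-z\|_Y^2+\frac\gamma2\|v\|_2^2+\TV_\Lambda(v).
\]

\begin{corollary}
Allow constants to depend also on $A$, $\gamma$ and $\|z\|_Y$. Then $\jump(u(\Lambda))\le C\,Z(\Lambda)$ for every parameter-map $\Lambda$. If $\Lambda$ satisfies Assumption \ref{ass}(ii), $L\eps$ is sufficiently small and $\|\tL-\Lambda\|_\infty\le\eps$, then
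\[
\|u(\tL)-u(\Lambda)\|_\infty\le C\sqrt{L\eps\log(1/\eps)} .
\]
\end{corollary}

\begin{proof}
The optimality condition says that $u(\Lambda)=S(f_\Lambda,\Lambda/\gamma)$ with $f_\Lambda=\gamma^{-1}A^*(z-Au(\Lambda))$. Comparison with $v=0$ gives $\|z-Au(\Lambda)\|_Y\le\|z\|_Y$, so $\|f_\Lambda\|_{W^{1,\infty}}\le C$. After adjusting $\lambda$, Corollary \ref{cor:edges} gives the first claim.

The argument for Proposition \ref{prop:basic}(iv) gives $\gamma\|u(\tL)-u(\Lambda)\|_2^2\le\lambda^{-1}\eps\|z\|_Y^2$. Hence $\|f_{\tL}-f_\Lambda\|_\infty\le C\sqrt\eps$. The second claim follows from Proposition \ref{prop:basic}(iii) and Theorem \ref{thm:stability}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have quantified how artefacts pass from a parameter-map to a TV-denoised image. For Lipschitz data and a $C^{1,1}$ reference map, an error of amplitude $\eps$ in the map changes the image by at most a constant times $\sqrt{\eps\log(1/\eps)}$, whatever its shape. For anisotropic TV no better rate holds. For bounded data, the height of the largest edge can grow only by a multiple of the small-scale Zygmund seminorm of the map. In this setting the results support the safety argument of \cite{Kofler}, and they identify two properties of a predicted map that are worth monitoring: its uniform distance from a regular map, and its second differences.

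The analysis has several limitations. The boundary conditions are periodic, and the constants depend on the lower bound for the map. In particular, Corollary \ref{cor:grid} concerns regularization that stays fixed on the scale of the image as the mesh is refined, and not weights that act on only a few pixels. For data with edges we control the height of the discontinuities but not their position. Forward operators are covered only if they are smoothing and $\gamma>0$, so the MRI and CT models of \cite{Kofler}, which have no quadratic penalty, remain open. We also do not know whether the logarithm in Theorem \ref{thm:stability} is needed for isotropic TV.

\end{document}
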